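# Efficient estimation of spectral distribution functions of sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent observations, smoothing cannot improve the empirical distribution function to first order. We show that for the eigenvalues of a sample covariance matrix it can, and we find by how much. At a point of the bulk, the minimax mean squared error for estimating the Marčenko–Pastur type distribution function is $(1+o(1))\log\log n/(\pi p)^2$. This holds locally around every population spectrum that is bounded away from zero and infinity. The bound is attained by an asymptotically normal kernel estimator with bandwidth of order $1/\log n$. Its derivative estimates the spectral density at the rate $\log n/n$, which is also optimal.

## 1. Introduction

Let $X=(X_{ij})$ be a $p\times n$ array of i.i.d. real random variables with mean 0 and variance 1. For a nonrandom $p\times p$ positive definite matrix $T$, the sample covariance matrix of the data $T^{1/2}X$ is
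$$A=\frac1nT^{1/2}XX^\top T^{1/2}.$$
Write $F^A$ for the empirical distribution function of its eigenvalues $\lambda_1,\dots,\lambda_p$. We assume throughout that $c_n=p/n\to c\in(0,1)$.

By the work of Marčenko and Pastur [16] and Silverstein [21], $F^A$ is close to a nonrandom distribution function $F_T$. If $m$ is the Stieltjes transform of $F_T$ and $z\in\mathbb C^+$, then $\underline m=-(1-c_n)/z+c_nm(z)$ is the only solution in $\mathbb C^+$ of
$$z=-\frac1{\underline m}+c_n\int\frac{t\,dF^T(t)}{1+t\underline m}.\tag{1.1}$$
Silverstein and Choi [22] showed that $F_T$ has a density $f_T$ which is analytic wherever it is positive. Since $T$ is unknown, so are $F_T$ and $f_T$.

Jing, Pan, Shao and Zhou [10], who denote $F_T$ by $F_{c_n,H_n}$, proposed to smooth $F^A$ with a kernel of bandwidth $h$, and proved consistency. Pan, Shao and Zhou [18] obtained central limit theorems under $EX_{11}^4=3$ and further conditions on $T$. For the density, their calculations suggest $h\asymp n^{-1/3}$ and an error of order $n^{-2/3}$. For the distribution function they found fluctuations of order $\sqrt{\log(1/h)}/n$, centered at a smoothed version of $F_T$. In [19] they obtained the centering $F_T$ when $T=I$, with an error of order $\sqrt{\log n}/n$.

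The last order is also that of the unsmoothed $F^A$ for complex Wishart matrices (Su [23]). For general $T$ satisfying regularity conditions, Knowles and Yin [12] bound the error of $F^A$ by $n^{-1+\varepsilon}$, and Li, Schnelli and Xu [15] give mesoscopic central limit theorems. Deitmar [6] estimates holomorphic functionals of the population spectrum at the rate $n^{-1+\varepsilon}$.

None of these results says whether $F^A$ is a good estimator of $F_T$. For i.i.d. observations the empirical distribution function is asymptotically minimax (Dvoretzky, Kiefer and Wolfowitz [7]), and even analyticity brings only a second-order gain (Golubev and Levit [8]). We ask whether this remains true for eigenvalues and, if it does not, what the best possible accuracy is.

We show that $F^A$ does not even have the optimal rate. The optimal standard error is $\sqrt{\log\log n}/(\pi p)$. The harder half of this statement is the lower bound. The likelihood of the sample eigenvalues is well understood for finite-rank perturbations of the identity (Onatski, Moreira and Hallin [17]), but we need perturbations of growing rank around an arbitrary spectrum. We bound the information in the eigenvalues, with the sharp constant, without evaluating their likelihood.

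## 2. Methodology and main results

We use the sinc kernel with a Gaussian window, which is familiar from sampling theory [20]:
$$K_h(u)=\frac{\sin(u/h)}{\pi u}\,e^{-u^2/(2h)}.$$
With $\mathcal Z$ standard normal, its Fourier transform is
$$\widehat K_h(\xi)=P\big(|\xi+h^{-1/2}\mathcal Z|\le 1/h\big).\tag{2.1}$$
The estimators have the form proposed in [10]:
$$f_n(x)=\frac1p\sum_{i=1}^pK_h(x-\lambda_i),\qquad F_n(x)=\int_{-\infty}^xf_n(y)\,dy .$$
For fixed $\tau\in(0,1)$, let
$$\mathcal T_n(x,\tau)=\{T:\ \tau I\le T\le\tau^{-1}I,\ f_T(x)\ge\tau\}.$$
Nothing is assumed about $f_T$ away from $x$, and $F^T$ need not converge.

**Theorem 1.** *Suppose that $EX_{11}^{16}<\infty$. There are constants $M_0,\gamma_0>0$ such that, if*
$$M_0\log n\le 1/h\le n^{\gamma_0},$$
*then, uniformly in $x$ and $T\in\mathcal T_n(x,\tau)$,*
$$p^2E\big(F_n(x)-F_T(x)\big)^2=\frac{\log(1/h)}{\pi^2}+O(1),\qquad p^2E\big(f_n(x)-f_T(x)\big)^2=\frac{1+o(1)}{2\pi^2h^2}.$$
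*Along any sequence of such pairs $(x,T)$, each of*
$$\frac{\pi p\,(F_n(x)-F_T(x))}{\sqrt{\log(1/h)}}\qquad\text{and}\qquad\sqrt2\,\pi ph\,(f_n(x)-f_T(x))$$
*converges in distribution to $N(0,1)$.*

The main result is that the choice $1/h=M_0\log n$ cannot be beaten. Let $d(T,T')=p^{-1}\sum_i|\lambda_i(T)-\lambda_i(T')|$, with the eigenvalues in increasing order.

**Theorem 2.** *Suppose that $X_{11}$ is standard normal. There is $\gamma>0$ with the following property. Let $T_n^\circ\in\mathcal T_n(x,\tau)$ be any sequence, and put*
$$\mathcal U_n=\{T:\ (\tau/2)I\le T\le(2/\tau)I,\ d(T,T_n^\circ)\le n^{-\gamma}\}.$$
*Then*
$$\inf_{\widehat F}\sup_{T\in\mathcal U_n}E\big(\widehat F-F_T(x)\big)^2=(1+o(1))\frac{\log\log n}{\pi^2p^2}\tag{2.2}$$
*and*
$$\inf_{\widehat f}\sup_{T\in\mathcal U_n}E\big(\widehat f-f_T(x)\big)^2\asymp\frac{(\log n)^2}{p^2}.\tag{2.3}$$
*The infima are over all functions of the data $T^{1/2}X$. Both statements also hold with $\mathcal T_n(x,\tau/2)$ in place of $\mathcal U_n$.*

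**Remark 1.** The constant in (2.2) does not depend on $x$, $c$, $\tau$ or $T_n^\circ$. It is also attained by $1/h=\log n\,\log\log n$, which requires no knowledge of $\tau$. We do not determine the constant in (2.3).

Theorem 1 also shows that the unsmoothed estimator has asymptotic efficiency zero.

**Corollary 1.** *Suppose that $EX_{11}^{16}<\infty$, and that $T\in\mathcal T_n(x,\tau)$ for all $x$ in a fixed interval $J$ of positive length. If $1/h=\log n\,\log\log n$, then*
$$\frac{E\int_J(F_n-F_T)^2\,dx}{E\int_J(F^A-F_T)^2\,dx}=O\Big(\frac{\log\log n}{\log n}\Big).$$

## 3. Applications

One motive for smoothing in [10] was inference on the spectral distribution. Take $h$ as in Remark 1, and let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. By Theorem 1, the interval
$$F_n(x)\pm z_{\alpha/2}\frac{\sqrt{\log(1/h)}}{\pi p}\tag{3.1}$$
covers $F_T(x)$ with probability tending to $1-\alpha$, uniformly over $\mathcal T_n(x,\tau)$. Neither $T$ nor $EX_{11}^4$ has to be estimated. The uniformity in $x$ also gives a confidence set for a bulk quantile $F_T^{-1}(u)$, namely the set of $x$ for which (3.1) contains $u$.

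A second application concerns two independent samples with the same $p$ and $n$, and with covariance matrices $T,T'\in\mathcal T_n(x,\tau)$. We wish to test whether $T$ and $T'$ have the same eigenvalues, their eigenvectors being unrestricted. Under this hypothesis, the difference of the two estimates $F_n(x)$, multiplied by $\pi p/\sqrt{2\log(1/h)}$, is asymptotically standard normal. The resulting test is consistent whenever $|F_T(x)-F_{T'}(x)|$ is of larger order than $\sqrt{\log\log n}/n$.

These statements are asymptotic. Since $\log\log n$ grows slowly, the $O(1)$ term in Theorem 1 may matter at practical sample sizes. We have not studied it numerically.

## 4. Proofs of Theorem 1 and Corollary 1

From now on $n$ is large, and $M$ is a constant that may change from line to line. It depends only on $c$, $\tau$ and the law of $X_{11}$. Population matrices have spectrum in $[\tau/2,2/\tau]$. Fix a compact interval $\mathcal I\subset(0,\infty)$ whose interior contains $[\tau(1-\sqrt c)^2/2,\ 2(1+\sqrt c)^2/\tau]$. It contains the support of $F_T$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$.

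### 4.1. The deterministic equation

Put $\omega(z)=\omega_T(z)=-1/\underline m(z)$ and $\omega(\bar z)=\overline{\omega(z)}$. By (1.1), for $z\in\mathbb C^+$ this is the only solution in $\mathbb C^+$ of $Z(\omega)=z$, where
$$Z(\omega)=\omega\Big(1-\frac1n\operatorname{tr}T(T-\omega)^{-1}\Big)=\omega+\frac1n\operatorname{tr}T-\frac1n\operatorname{tr}T^2(T-\omega)^{-1}.$$
Define
$$b(z)=\frac z{\omega(z)},\qquad\Pi(z)=(b(z)T-z)^{-1},\qquad\rho(z,w)=\frac1n\operatorname{tr}T^2(T-\omega(z))^{-1}(T-\omega(w))^{-1}.$$
Then $\operatorname{tr}\Pi=pm$, and
$$z-w=(\omega(z)-\omega(w))(1-\rho(z,w)),\qquad\rho(z,\bar z)=1-\frac{\Im z}{\Im\omega(z)}\in(0,1),\tag{4.1}$$
$$1-b(z)=\frac1n\operatorname{tr}T(T-\omega(z))^{-1}=c_n\int\frac{y\,dF_T(y)}{y-z}.\tag{4.2}$$
The Cauchy–Schwarz inequality now gives
$$|\rho(z,w)|^2\le\rho(z,\bar z)\rho(w,\bar w),\quad|b-1|\le\sqrt{c_n},\quad|\omega-z|\le M,\quad\|\Pi\|_F^2\le Mn.\tag{4.3}$$
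In particular $f_T\le M$. Finally, let $U(z)=p\int\log(y-z)\,dF_T(y)$ with the principal logarithm, and put $\theta_0(T)=pF_T(x)$ and $\theta_1(T)=pf_T(x)$.

The exponent $1/3$ below is the analogue of Biane's [3] for additive convolution.

**Lemma 1.** (a) *For $z,w$ in a fixed bounded subset of $\mathbb C^+$,*
$$\Re(1-\rho(z,w))\ge|\omega(z)-\overline{\omega(w)}|^2/M,\qquad\tfrac12|z-w|\le|\omega(z)-\omega(w)|\le M|z-w|^{1/3},$$
*and $|1-\rho(z,z)|^{-1}=|\omega'(z)|\le M(\Im z)^{-2/3}$.*

(b) *There is $\delta\in(0,1)$, depending only on $c$ and $\tau$, with the following property. If $f_T(x)\ge\tau/2$ and $d(T',T)\le\delta$, then $\omega_{T'}$ continues analytically from $\mathbb C^+$ to the disc $|z-x|<4\delta$. On this disc,*
$$\Im\omega_{T'}\ge1/M,\qquad|\omega_{T'}|+|\omega_{T'}'|\le M,\qquad|\omega_{T'}-\omega_T|\le Md(T',T).$$

(c) *If $f_T(x)\ge\tau/2$, then for $\nu=0,1$,*
$$\nabla\theta_\nu(T)=-\frac1\pi\Im\,\frac{d^\nu}{dz^\nu}(T-\omega_T(z))^{-1}\Big|_{z=x}.$$

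*Proof.* (a) By (4.1),
$$2\Re(1-\rho(z,w))\ge\rho(z,\bar z)+\rho(w,\bar w)-2\Re\rho(z,w)=\frac1n\big\|T(T-\omega(z))^{-1}-T(T-\overline{\omega(w)})^{-1}\big\|_F^2 .$$
This gives the first bound. The second follows from (4.1), since $|\rho|\le1$ and $|\omega(z)-\overline{\omega(w)}|\ge|\omega(z)-\omega(w)|$. The third follows from the second by Cauchy's estimate.

(b) By (a), $\omega$ extends continuously from $\mathbb C^+$ to $\mathbb R$. We have $\pi c_nf_T(x)=\Im\omega(x)/|\omega(x)|^2$ and $|\omega(x)|\ge x/2$. Hence $\Im\omega(x)\ge1/M$, and (a) gives $|Z_T'(\omega(x))|\ge1/M$. On the disc of radius $\Im\omega(x)/2$ about $\omega(x)$ we have $|Z_T|\le M$ and $|Z_{T'}-Z_T|\le Md(T',T)$. Rouché's theorem therefore gives a local inverse of $Z_{T'}$ with the stated bounds. Above the real axis it equals $\omega_{T'}$, by uniqueness.

(c) We claim that, at $\omega=\omega(z)$,
$$U(z)=\operatorname{tr}\log(T-\omega)+(p-n)\log(z/\omega)+n(z/\omega-1).$$
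Indeed, the partial derivative of the right side in $\omega$ vanishes at $\omega(z)$, and its partial derivative in $z$ is $-pm(z)$. Both sides equal $p\log(-z)+o(1)$ as $z\to i\infty$. It follows that $\nabla_TU=(T-\omega)^{-1}$, also on the disc in (b). It remains to use $pF_T(y)=-\Im U(y)/\pi$. ∎

### 4.2. Resolvent estimates

We follow the martingale method of Bai and Silverstein [2]. Any polynomial dependence on $1/\Im z$ will suffice, and this is why no regularity of $T$ is needed.

Let $\mathbf s_j$ be the $j$th column of $n^{-1/2}T^{1/2}X$, and let $E_j=E(\cdot\mid\mathbf s_1,\dots,\mathbf s_j)$. Put $G=(A-z)^{-1}$, $G_j=(A-\mathbf s_j\mathbf s_j^\top-z)^{-1}$ and
$$\beta_j=\frac1{1+\mathbf s_j^\top G_j\mathbf s_j},\qquad\hat\beta_j=\frac1{1+n^{-1}\operatorname{tr}TG_j},\qquad\epsilon_j=\mathbf s_j^\top G_j\mathbf s_j-\frac1n\operatorname{tr}TG_j .$$
Unless stated otherwise, spectral parameters lie in a fixed bounded set and satisfy $|\Im z|\ge\eta$, where $0<\eta\le1$. We write $O_q(r)$ for a variable whose $L^q$ norm is at most $M\eta^{-M}r$, and $O_*(r)$ when this bound holds surely.

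We use the following facts from [1, 2]. First,
$$G=G_j-\beta_jG_j\mathbf s_j\mathbf s_j^\top G_j,\quad G\mathbf s_j=\beta_jG_j\mathbf s_j,\quad|\beta_j|,|\hat\beta_j|\le\frac{|z|}{|\Im z|},\quad\|G-G_j\|_{\rm tr}\le\frac1{|\Im z|}.\tag{4.4}$$
Second, for a nonrandom matrix $B$ the variable $\epsilon(B)=\mathbf s_1^\top B\mathbf s_1-n^{-1}\operatorname{tr}TB$ satisfies
$$\|\epsilon(B)\|_{L^8}\le M\|B\|_F/n.\tag{4.5}$$
Third, if $B=B^\top$ and $\kappa=EX_{11}^4-3$, then
$$n^2E\,\epsilon(B)\epsilon(C)=2\operatorname{tr}BTCT+\kappa\sum_i(T^{1/2}BT^{1/2})_{ii}(T^{1/2}CT^{1/2})_{ii}.\tag{4.6}$$

Consider $n^{-1}$ times the trace of a product of one or two resolvents and bounded nonrandom matrices. By (4.4), deleting or changing a column changes it by $O_*(1/n)$. By Azuma's inequality, it is within $O_8(n^{-1/2})$ of its mean. We use both facts freely.

**Lemma 2.** *For nonrandom $B$, we have $\operatorname{tr}B(G-\Pi)=O_2(n^{-1/2}\|B\|_F)$, and the same holds for $G_j$. Moreover, $\beta_j$ and $\hat\beta_j$ both equal $b+O_8(n^{-1/2})$.*

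*Proof.* Take $z\in\mathbb C^+$ and normalize $\|B\|_F=\sqrt n$. By (4.4) and (4.5),
$$\operatorname{tr}B(G_j-G)=\hat\beta_j\,n^{-1}\operatorname{tr}TG_jBG_j+O_2(n^{-1/2}).$$
The first term on the right is $O_*(1)$ and is annihilated by $E_j-E_{j-1}$. Summing martingale differences gives
$$\operatorname{tr}BG-E\operatorname{tr}BG=O_2(1),\qquad\operatorname{tr}B(G_j-G)=O_2(1).\tag{4.7}$$

Let $\tilde b=(1+n^{-1}E\operatorname{tr}TG_1)^{-1}$, $\tilde\omega=z/\tilde b$ and $\tilde\Pi=(\tilde bT-z)^{-1}=\tilde\omega z^{-1}(T-\tilde\omega)^{-1}$. Since $\Im(zG_1)\ge0$, we have $\Im\tilde\omega\ge\Im z$, so $\|\tilde\Pi\|=O_*(1)$. Put
$$Q=\tilde\Pi B,\qquad\xi=\mathbf s_1^\top G_1\mathbf s_1-n^{-1}E\operatorname{tr}TG_1,\qquad\sigma=\mathbf s_1^\top QG_1\mathbf s_1 .$$
The identities $\tilde\Pi-G=G(A-\tilde bT)\tilde\Pi$ and $\beta_1=\tilde b-\tilde b^2\xi+\tilde b^2\beta_1\xi^2$ yield
$$E\operatorname{tr}B(\tilde\Pi-G)=\tilde b\,E[\beta_1\mathbf s_1^\top G_1TQG_1\mathbf s_1]-n\tilde b^2E[\xi\sigma]+n\tilde b^2E[\beta_1\xi^2\sigma].\tag{4.8}$$
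Here $E\xi=0$, $\xi=O_8(n^{-1/2})$ and $\sigma=O_8(1)$. By (4.5) and (4.7), $\sigma-E\sigma=O_2(n^{-1/2})$. Thus (4.8) is $O_*(1)$.

We compare $\tilde\omega$ with $\omega$ by uniqueness, as in [9]. The definitions give
$$Z(\tilde\omega)=z+ze_n,\qquad e_n=n^{-1}E\operatorname{tr}T(G_1-\tilde\Pi)=O_*(1/n).\tag{4.9}$$
If $|ze_n|\le\eta/2$, then $\tilde\omega=\omega(z+ze_n)$, and Lemma 1(a) gives $\tilde\omega-\omega=O_*(1/n)$. Otherwise $n=O_*(1)$, and the same bound is trivial. So $\tilde b-b$ and $\|\tilde\Pi-\Pi\|$ are $O_*(1/n)$. The lemma follows, using $\beta_1-\tilde b=-\tilde b\beta_1\xi$ and $\hat\beta_1-\beta_1=\beta_1\hat\beta_1\epsilon_1$ for its last assertion. ∎

**Lemma 3.** *Form $A'$ from $\mathbf s_1,\dots,\mathbf s_l$ and independent copies of the other columns. Let $t=l/n$, $G'=(A'-w)^{-1}$, $\Pi'=\Pi(w)$ and $b'=b(w)$. For nonrandom $B,C$ of bounded norm,*
$$\frac1n\operatorname{tr}GBG'C=\frac1n\operatorname{tr}\Pi B\Pi'C+\frac{tbb'}{1-t\rho(z,w)}\cdot\frac{\operatorname{tr}\Pi B\Pi'T}n\cdot\frac{\operatorname{tr}\Pi T\Pi'C}n+O_2(n^{-1/2}).$$

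*Proof.* It suffices to treat the mean $\mathcal G(B,C)$ of the left side. Insert $G=\Pi-\Pi(A-bT)G$ to get
$$\mathcal G(B,C)=\frac1nE\operatorname{tr}\Pi BG'C+\frac bnE\operatorname{tr}TGBG'C\Pi-\frac1n\sum_jE[\beta_j\mathbf s_j^\top G_jBG'C\Pi\mathbf s_j].$$
For $j>l$, the matrix $G'$ is independent of $\mathbf s_j$. The $j$th expectation is then $bn^{-1}E\operatorname{tr}TGBG'C\Pi+O_*(n^{-1/2})$. For $j\le l$, expand $G'$ by (4.4). This gives the same expression plus
$$-E[\beta_j\beta_j'(\mathbf s_j^\top G_jBG_j'\mathbf s_j)(\mathbf s_j^\top G_j'C\Pi\mathbf s_j)].$$
By (4.5) and Lemma 2, it follows that
$$\mathcal G(B,C)=\frac1n\operatorname{tr}\Pi B\Pi'C+tbb'\,\mathcal G(B,T)\,\frac1n\operatorname{tr}\Pi T\Pi'C+O_*(n^{-1/2}).$$
When $C=T$, the coefficient of $\mathcal G(B,T)$ on the right is $t\rho(z,w)$. By (4.1) and (4.3), $|1-t\rho|\ge\eta/M$. Solve for $\mathcal G(B,T)$ and substitute. ∎

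**Lemma 4.** *Let $f_T(x)\ge\tau/2$, and let $\gamma_0$ be small enough. For $z=u+iv$ with $|u-x|\le\delta$ and $n^{-\gamma_0}\le v<\infty$,*
$$|E\operatorname{tr}G-pm(z)|\le M(1+v)^{-2}.$$

*Proof.* First let $v\le1$, and take $\eta=n^{-\gamma_0}$. For small $\gamma_0$, all the errors $O_*(n^{-1/2})$ below tend to zero. Lemma 1 and the inequality $\Im\omega\ge v$ give $\Im\omega\ge1/M$. Hence $\|\Pi\|$, $\|\tilde\Pi\|$ and $|1-\rho(z,z)|^{-1}$ are bounded.

Let $B$ be bounded, so that $Q$ is bounded too. By Lemma 3 with $t=1$ and $w=z$, the quantity $n^{-1}E\operatorname{tr}G_1TQG_1T$ is bounded. So is the first term of (4.8). By (4.6) and (4.7),
$$nE\xi\sigma=\frac2nE\operatorname{tr}G_1TQG_1T+\frac\kappa n\sum_iE(T^{1/2}G_1T^{1/2})_{ii}(T^{1/2}QG_1T^{1/2})_{ii}+O_*(1/n).$$
This is bounded, by Lemma 2 applied to matrices of rank one. The case $Q=I$ bounds $nE\xi^2$. The last term of (4.8) equals $\tilde b^2b\,(E\sigma)\,nE\xi^2+O_*(n^{-1/2})$, and is bounded as well.

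Thus (4.8) is $O(1)$. Since $E\operatorname{tr}T(G_1-G)=E\beta_1\mathbf s_1^\top G_1TG_1\mathbf s_1=O(1)$, we get $e_n=O(1/n)$. Now (4.9) gives $\|\tilde\Pi-\Pi\|=O(1/n)$, and we take $B=I$.

For $v\ge1$ we have $\|G\|,\|G_1\|,\|\tilde\Pi\|\le M/v$ and $|\beta_1|,|\tilde b|,|\omega'|\le M$. Using (4.5) and Azuma's inequality directly, we find that (4.8) and $ne_n$ are $O(v^{-2})$. Then $\tilde\omega-\omega=O(1/(nv))$ and $\|\tilde\Pi-\Pi\|=O(1/(nv^2))$. ∎

### 4.3. Proof of Theorem 1

Take $M_0=20/\delta^2$, so that $e^{-\delta^2/(4h)}\le n^{-5}$. We treat $F_n^{(\nu)}$ for $\nu=0,1$ together.

*The smoothing bias.* Let $\varphi$ be $F_T$ or $f_T$. It is bounded on $\mathbb R$ and, by Lemma 1(b), analytic and bounded on $|z-x|<3\delta$. Up to an error $O(n^{-4})$,
$$K_h*\varphi(x)=\Im\ \mathrm{p.v.}\!\int_{-\delta}^\delta\frac{e^{iu/h-u^2/(2h)}}{\pi u}\,\varphi(x-u)\,du .$$
Move the path to the other three sides of the rectangle with vertices $\pm\delta$ and $\pm\delta+i\delta$. There the exponential has modulus at most $e^{-\delta^2/(2h)}$. The half residue at 0 contributes $\varphi(x)$. Hence
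$$K_h*\varphi(x)=\varphi(x)+O(n^{-4}).\tag{4.10}$$

*An integral representation.* Let $\mathcal L(z)=\operatorname{tr}\log(A-z)-U(z)$. Then $p(F^A-F_T)(u)=-\Im\mathcal L(u+i0)/\pi$ for almost every $u$. Convolve with $K_h^{(\nu)}$ and move the path to $\Im z=h$. For $z=u+ih$,
$$|K_h^{(\nu)}(x-z)|\le\frac{Mh^{-\nu}}{|x-z|}e^{-(u-x)^2/(4h)},\qquad\|\mathcal L(z)\|_{L^2}\le Mp\log\frac{2+|u|}h .$$
With $\mathcal S=\{u+ih:|u-x|\le\delta\}$, we obtain
$$p\big(F_n^{(\nu)}(x)-F_T^{(\nu)}(x)\big)=-\frac1\pi\Im\int_{\mathcal S}K_h^{(\nu)}(x-z)\mathcal L(z)\,dz\tag{4.11}$$
up to an error of $L^2$ norm $O(1/n)$. With the argument $x-z$ of the kernel suppressed, we also have
$$\int_{\mathcal S}K_h^{(\nu)}=O(1),\qquad\int_{\mathcal S}|K_h^{(\nu)}|\le Mh^{-\nu}\log\frac1h,\qquad\int_{\mathcal S}|x-z||K_h^{(\nu)}|\le Mh^{1/2-\nu}.\tag{4.12}$$

*The mean.* We have $\mathcal L'=pm-\operatorname{tr}G$, and $E\mathcal L(u+iv)\to0$ as $v\to\infty$. By Lemma 4, $E\mathcal L$ is bounded and Lipschitz on $\mathcal S$. By (4.12), the mean of (4.11) is $O(1+h^{1/2-\nu})$.

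*The fluctuation.* Deleting $\mathbf s_j$ decreases $\mathcal L$ by $\log\beta_j^{-1}$. The segment from $\beta_j^{-1}$ to $\hat\beta_j^{-1}$ lies in the half-plane $\{w:\Im(zw)\ge\Im z\}$. Taylor's formula and Lemma 2, with $\eta=h$, therefore give
$$\log\beta_j^{-1}=\log\hat\beta_j^{-1}+b\epsilon_j+O_2(1/n).$$
Summing martingale differences,
$$\mathcal L-E\mathcal L=\sum_jY_j+O_2(n^{-1/2}),\qquad Y_j(z)=b(z)E_j\epsilon_j(z)=O_4(n^{-1/2}).$$

We compute $E_{j-1}Y_j(z)Y_j(w)$ by (4.6). The trace that appears there is a conditional expectation of the trace in Lemma 3, with $B=C=T$, $l=j-1$ and column $j$ deleted. It contributes $2n^{-1}\rho/(1-t\rho)$. Lemma 2 handles the diagonal terms. Summing over $j$ gives $\sum_jE_{j-1}Y_j(z)Y_j(w)=\Gamma(z,w)+O_1(n^{-1/2})$, where
$$\Gamma(z,w)=-2\log(1-\rho(z,w))+\frac\kappa n\sum_i[T(T-\omega(z))^{-1}]_{ii}[T(T-\omega(w))^{-1}]_{ii}.$$

By (4.1) and Lemma 1, both $\Gamma(z,w)$ and $\Gamma(z,\bar w)+2\log(-i(z-\bar w))$ are bounded and Lipschitz on $\mathcal S^2$. By (4.12), they contribute $O(1+h^{1/2-2\nu}\log(1/h))$ to the sum of conditional variances of the martingale in (4.11). Since $(\Im a)^2=(|a|^2-\Re a^2)/2$, the remaining contribution is
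$$-\frac1{\pi^2}\iint K_h^{(\nu)}(x-z)\overline{K_h^{(\nu)}(x-w)}\,\log(-i(z-\bar w))\,dz\,d\bar w .$$
Extend both integrals to the whole line of height $h$, at a cost $o(1)$. Then use $-\log a=\int_0^\infty(e^{-a\xi}-e^{-\xi})\,d\xi/\xi$ for $\Re a>0$. By (2.1), the result for $\nu=0$ is
$$\frac1{\pi^2}\int_0^\infty\frac{\widehat K_h(\xi)^2-\widehat K_h(0)^2e^{-\xi}}\xi\,d\xi=\frac{\log(1/h)}{\pi^2}+O(1).$$
For $\nu=1$ it is
$$\frac1{\pi^2}\int_0^\infty\xi\widehat K_h(\xi)^2\,d\xi=\frac{1+o(1)}{2\pi^2h^2}.$$

For small $\gamma_0$, all the errors $Mh^{-M}n^{-1/2}$ are $O(n^{-1/4})$. This proves the formulas for the mean squared errors. The fourth moments of the martingale differences sum to $O(h^{-M}/n)$, and the mean is negligible compared with the standard deviation. The martingale central limit theorem completes the proof. ∎

### 4.4. Proof of Corollary 1

The numerator is $O(p^{-2}\log\log n)$ by Theorem 1. For the denominator, let $e=(F^A-F_T)1_J$ and use the bandwidth $h=n^{-\gamma_0}$. By (4.10) and the decay of $K_h$, the estimator with this bandwidth satisfies $F_n-F_T=K_h*e+O(n^{-4})$ on the middle half of $J$. Theorem 1 then bounds $E\int(K_h*e)^2$ below by a positive multiple of $p^{-2}\log n$. Finally, $\int e^2\ge\int(K_h*e)^2$, because $0\le\widehat K_h\le1$. ∎

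## 5. Proof of Theorem 2

### 5.1. Summary of argument

By Lemma 1(b), $\mathcal U_n\subset\mathcal T_n(x,\tau/2)$. The upper bounds therefore follow from Theorem 1, and it remains to prove the lower bounds over $\mathcal U_n$.

We construct a path $T_s$, $0\le s\le1$, along which $pF_{T_s}$ develops a peak of width about $1/\log n$ at $x$. As $s$ varies, the velocity of each sample eigenvalue is a smooth function of its position plus a small remainder. The information carried by the smooth part is bounded by integration by parts against the Wishart density.

To hide the remainder, we multiply $T_s$ by an independent Wishart matrix that is close to the identity. This randomization is part of the prior, but it acts on the eigenvalues exactly as noise applied after sampling would. It plays the role of the small Gaussian component in universality proofs such as [11].

Fix $\nu\in\{0,1\}$ and write $\theta=\theta_\nu$. We may assume that $T^\circ=T_n^\circ$ is diagonal. Put
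$$\eta=n^{-100\gamma},\qquad N=\lceil n^{1+4\gamma}\rceil,\qquad k=\lfloor\gamma'\log n\rfloor .$$
Finitely many errors of the form $M\eta^{-M}n^{-1/M}$ occur below, with exponents that do not depend on $\gamma$. We choose $\gamma$ so small that each of them is $O(\eta)$. The constant $\gamma'>0$ is chosen in Lemma 6.

We also use the following bound [5]. The singular values of a $p\times n'$ standard Gaussian matrix, $n'\ge p$, all lie within $\sqrt p+t$ of $\sqrt{n'}$, except with probability at most $2e^{-t^2/2}$. In particular, the spectrum of $A$ lies in $\mathcal I$ except with probability $e^{-n/M}$. The exceptional event contributes negligibly to the expectations below.

### 5.2. A least favorable path

**Lemma 5.** *Let $f_T(x)>0$, let $t_i$ be the eigenvalues of $T$, and put $\omega_0=\omega(x)$. Let $t_*$ be the average of the $t_i$ with weights proportional to $t_i^2|t_i-\omega_0|^{-4}$. Then $|\omega(z)-t_*|\ge|\omega_0-t_*|$ for all $z\in\mathbb C^+$.*

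*Proof.* Letting $z\to x$ in (4.1) shows that the numbers $v_i=n^{-1}t_i^2|t_i-\omega_0|^{-2}$ sum to one. Since $y+1/y\ge2$ for $y>0$,
$$\sum_iv_i\frac{|t_i-\omega(z)|^2}{|t_i-\omega_0|^2}\ge2-\rho(z,\bar z)\ge\sum_iv_i .$$
Thus $|t-\omega(z)|^2-|t-\omega_0|^2$ has a nonnegative average under the weights that define $t_*$. This function is affine in $t$, so it is nonnegative at $t_*$. ∎

From now on $t_*$ and $\omega_0$ refer to $T^\circ$. Write
$$\omega_0-t_*=re^{i\alpha},\qquad-\omega_{T^\circ}'(x)/(\omega_0-t_*)=Re^{i\alpha'}.$$
By Lemma 1, the numbers $r$, $R$ and $\sin\alpha$ lie in $[1/M,M]$. Put $r_1=r-n^{-\gamma}$ and $\zeta(\omega)=r_1/(\omega-t_*)$. Define
$$P(\zeta)=\sum_{j=1}^ka_j\zeta^j,\qquad a_j=\begin{cases}\sin(j\alpha)/j,&\nu=0,\\ \sin(j\alpha-\alpha')/k,&\nu=1,\end{cases}\qquad\mathcal E=\sum_{j=1}^kja_j^2 .$$
Then $\mathcal E=\frac12\log k+O(1)$ if $\nu=0$, and $\mathcal E\le1$ if $\nu=1$.

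Let $e_k(\zeta)=1/k+\min_\pm|\zeta-e^{\pm i\alpha}|$. Summation by parts gives $|P'|\le M/e_k$ on the closed unit disc. Integration along radii gives $|P|\le M\log(2+1/e_k)$. Use the first bound when $|\Im\zeta|\le\frac12\sin\alpha$, and the second otherwise. Since $P$ is real on $\mathbb R$, we get
$$|\Im P(\zeta)|\le M|\Im\zeta|\log(2+1/e_k(\zeta)),\qquad|\zeta|\le1.\tag{5.1}$$

We realize $P$ by prescribing moments on about $\log n$ nodes. Spectra with many matching moments also appear in [6, 13].

**Lemma 6.** *For small $\gamma'$ there are diagonal matrices $T_s=T_0+s\Delta$, $0\le s\le1$, with spectra in $[3\tau/4,7/(4\tau)]$, such that*
$$d(T_s,T^\circ)\le Mkn^{-2\gamma},\qquad\|\Delta\|\le n^{3\gamma-1},\qquad\|\Delta\|_{\rm tr}\le n^\gamma .$$
*Moreover, $\operatorname{tr}\Delta(T_s-\omega)^{-1}=\Phi_s(\zeta(\omega))$, where $\Phi_s$ is analytic on $|\zeta|\le2$ and real on the real axis, and $\sup_s\sup_{|\zeta|\le2}|\Phi_s-P|\to0$.*

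*Proof.* Fix a constant $\varepsilon\in(0,10^{-3}]$ with $\varepsilon r\le1/(2\tau)$. Let $y_l=\varepsilon l/(2k)$ for $1\le l\le2k$. Put $a_j=0$ for $j>k$, and solve
$$\sum_lw_ly_l^{j-1}=-r_1a_j,\qquad1\le j\le2k.$$
The absolute values of the coefficients of the $l$th Lagrange polynomial for the nodes $l/(2k)$ sum to at most $(4k)^{2k-1}/((l-1)!\,(2k-l)!)$. The sum of these bounds over $l$ is at most $(4e)^{2k}$. Hence
$$\sum_l|w_l|\le r(4e)^{2k}\varepsilon^{-k},$$
which is at most $n^\gamma$ if $\gamma'$ is small.

Let $n_0=\lceil n^{1-2\gamma}\rceil$, and choose $2k$ disjoint blocks of $n_0$ diagonal positions. On block $l$, let $T_0$ equal $t_*+r_1y_l$ and let $\Delta$ equal $w_l/n_0$. Elsewhere let $T_0=T^\circ$ and $\Delta=0$. The stated bounds on $T_s$ and $\Delta$ follow. Also
$$\Phi_0(\zeta)=-\frac1{r_1}\sum_l\frac{w_l\zeta}{1-y_l\zeta}$$
has the same Taylor coefficients as $P$ up to order $2k$. On $|\zeta|\le2$, the remaining terms sum to at most $M(4e)^{2k}\varepsilon^{-k}(2\varepsilon)^{2k}\le M2^{-k}$. On the same disc, $|\Phi_s-\Phi_0|\le M\|\Delta\|\,\|\Delta\|_{\rm tr}\to0$. ∎

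By Cauchy's estimate, $|\Phi_s'|\le Mk$ on the closed unit disc, and (5.1) holds for $\Phi_s$.

Put $\zeta_s(z)=\zeta(\omega_{T_s}(z))$, and apply Lemma 5 to $T_s$. By Lemma 1(b), the center and radius of its disc differ from $t_*$ and $r$ by $O(kn^{-2\gamma})$. Hence *$\zeta_s$ maps $\mathbb C^+$ injectively into the lower half of the unit disc.* Furthermore,
$$\zeta_s(x)=e^{-i\alpha}+O(n^{-\gamma}),\qquad\zeta_s'(x)/\zeta_s(x)=Re^{i\alpha'}+O(n^{-\gamma}).\tag{5.2}$$
Lemma 1(c) now gives $\operatorname{tr}\Delta\nabla\theta(T_s)=J_\nu+o(1)$, where
$$J_0=\frac1\pi\sum_{j\le k}\frac{\sin^2(j\alpha)}j=\frac{\log k}{2\pi}+O(1),\qquad J_1=\frac R{\pi k}\sum_{j\le k}j\sin^2(j\alpha-\alpha')=\frac{Rk}{4\pi}+O(1).\tag{5.3}$$

### 5.3. The velocity of the eigenvalues

In this subsection and the next we fix $s$ and take $T=T_s$. All bounds are uniform in $s$. Let $W=XX^\top/n$, $A=A_s=T_s^{1/2}WT_s^{1/2}$ and $D=\Delta T_s^{-1}$. Then $\partial_sA_s=(DA+AD)/2$. If $u_i$ are orthonormal eigenvectors of $A$, the velocity of $\log\lambda_i$ is therefore $u_i^\top Du_i$.

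For real $y$ and $z=y+i\eta$, define
$$g(y)=\Im\Phi_s(\zeta_s(z))=\Im\operatorname{tr}DT(T-\omega(z))^{-1},\qquad q_0(y)=-\Im b(z)=\frac1n\Im\operatorname{tr}T(T-\omega(z))^{-1},$$
$$q=q_0+\eta^{1/4},\qquad\psi_0=\frac g{nq_0},\qquad\psi=\frac g{nq}.$$
Then $|\psi|\le|\psi_0|\le\|D\|\le Mn^{3\gamma-1}$. By Cauchy's estimate, $n\psi$, $1/q$ and their first two derivatives are $O_*(1)$ on $\mathbb R$. By Lemma 1(a), $b$ is Hölder continuous with exponent $1/3$ in the closed upper half-plane near $\mathcal I$. So (4.2) gives
$$\pi c_nyf_T(y)\le q(y),\qquad y\in\mathcal I.\tag{5.4}$$

We shall replace sums over eigenvalues by integrals, using
$$E\sup_\varphi\Big|\int\varphi\,d(F^A-F_T)\Big|\le Mn^{-1/M}.\tag{5.5}$$
The supremum is over 1-Lipschitz functions supported in a fixed compact interval. To prove (5.5), convolve $\varphi$ with the Poisson kernel at height $v$. This changes $\varphi$ uniformly by $O(v^{1/2})$. By Lemma 2, the smoothed integrals have expected supremum $O(v^{-M}/n)$. Take $v$ to be a small negative power of $n$.

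The function $\psi_0$ is the eigenvector overlap predicted by the formula of Ledoit and Péché [14]. We control the deviation from it by a product of two resolvents, following an idea of Cipolloni, Erdős and Schröder [4].

**Lemma 7.** $N\,E\sum_i\big(u_i^\top Du_i-\psi(\lambda_i)\big)^2\to0$.

*Proof.* Let $y$ be within $\eta$ of $\mathcal I$, let $z=y+i\eta$, and put $B=D-\psi_0(y)I$. By the definition of $\psi_0$,
$$\operatorname{tr}\Pi(z)B\Pi(\bar z)T=0.$$
Apply Lemma 3 with $t=1$ and $C=B$. For $w=\bar z$ the second term vanishes. For $w=z$ it is $O(\eta^{-2/3}\|D\|^2)$, by (4.3) and Lemma 1(a). In both cases the first term is $O(\|D\|^2)$. Hence
$$E\operatorname{tr}(\Im G)B(\Im G)B\le Mn\eta^{-2/3}\|D\|^2 .$$
In the basis $u_i$, this trace is a sum of nonnegative terms. Keep the diagonal terms with $|\lambda_i-y|\le\eta$ and integrate in $y$. We obtain
$$E\sum_{\lambda_i\in\mathcal I}\frac1{2\eta}\int_{|y-\lambda_i|\le\eta}\big(u_i^\top Du_i-\psi_0(y)\big)^2dy\le Mn\eta^{1/3}\|D\|^2 .$$

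For $\lambda\in\mathcal I$ and $|y-\lambda|\le\eta$, Lemma 1(a) gives $|g(y)-g(\lambda)|\le Mk\eta^{1/3}$ and $|q(y)-q(\lambda)|\le M\eta^{1/3}$. Since $\psi_0-\psi=\psi_0\eta^{1/4}/q$, it follows that
$$|\psi_0(y)-\psi(\lambda)|\le Mn^{3\gamma-1}\big(\eta^{1/12}+\eta^{1/4}/q(\lambda)\big).$$
By (5.4) and (5.5), $E\int\eta^{1/2}q^{-2}\,dF^A\le M\eta^{1/4}$. The quantity in the lemma is therefore at most
$$MNn^{6\gamma-1}\eta^{1/6}\le Mn^{10\gamma}\eta^{1/6}\to0.\qquad∎$$

### 5.4. The information in the smooth part

Put $\chi(y)=y\psi(y)$. We write $\chi[y,y']=(\chi(y)-\chi(y'))/(y-y')$ for divided differences.

**Lemma 8.** *There is a random variable $\Lambda=\Lambda(A)$ with $\|\Lambda\|_{L^2}\le\sqrt{\mathcal E/2}+M$ such that*
$$E\operatorname{tr}\big(\chi(A)\nabla\Psi(A)\big)=E[\Psi(A)\Lambda]$$
*for every smooth function $\Psi$ on the positive definite cone for which $\Psi(S)$ and $S\nabla\Psi(S)$ are bounded.*

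*Proof.* The density of $A$ is proportional to $e^{-\mathcal V}$, where
$$\mathcal V(S)=\frac n2\operatorname{tr}T^{-1}S-\frac{n-p-1}2\log\det S .$$
For the vector field $v(S)=\chi(S)$, take $\Lambda=\partial_v\mathcal V-\operatorname{div}v$. The identity in the lemma is integration by parts. There are no boundary terms, since the density vanishes to high order on the boundary of the cone.

Two more integrations by parts give
$$E\Lambda^2=E\,\partial_v\Lambda=E\big[\nabla^2\mathcal V(v,v)+\operatorname{trace}\big((\nabla v)^2\big)\big].$$
The term containing $T$ has zero Hessian. The Jacobian $\nabla v$ has eigenvalues $\chi[\lambda_i,\lambda_j]$, $i\le j$. Thus
$$E\Lambda^2=E\Big[\frac{n-p-1}2\sum_i\psi(\lambda_i)^2+\sum_{i\le j}\chi[\lambda_i,\lambda_j]^2\Big].$$
The terms with $i=j$ contribute $O_*(1/n)$. Put $\bar q(y)=q(y)/y$, so that $n\chi=g/\bar q$ on $\mathcal I$. Applying (5.5) in each variable, and then (5.4), we get
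$$E\Lambda^2\le M\int_{\mathcal I}(n\psi)^2\,dy+\frac1{2\pi^2}\iint_{\mathcal I^2}(g/\bar q)[y,y']^2\,\bar q(y)\bar q(y')\,dy\,dy'+o(1).\tag{5.6}$$

For $y\in\mathcal I$ and $z=y+i\eta$, we have $|\Im\zeta_s(z)|\le M\Im\omega(z)\le Mq_0(y)$. Lemma 1(a) and (5.2) give $e_k(\zeta_s(z))\ge|y-x|/M$. So (5.1) yields
$$|n\psi(y)|\le M\ell(y),\qquad\ell(y)=\log(2+1/|y-x|).$$
In particular, the first term in (5.6) is bounded.

For the second term, suppose that $\bar q(y)\ge\bar q(y')$, and write
$$\frac{g(y)}{\bar q(y)}-\frac{g(y')}{\bar q(y')}=\frac{g(y)-g(y')}{\bar q(y)}-\frac{g(y')}{\bar q(y')}\cdot\frac{\bar q(y)-\bar q(y')}{\bar q(y)}.$$
By symmetry, it follows for all $y,y'\in\mathcal I$ that
$$\sqrt{\bar q(y)\bar q(y')}\,\big|(g/\bar q)[y,y']\big|\le|g[y,y']|+M(\ell(y)+\ell(y'))\,|\bar q[y,y']|.\tag{5.7}$$

Let $\Theta$ be analytic and bounded on $\mathbb C^+$, and $O(1/|z|)$ at infinity. Plancherel's theorem gives Douglas's formula
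$$\iint_{\mathbb R^2}\Big(\frac{\Im\Theta(y+i\eta)-\Im\Theta(y'+i\eta)}{y-y'}\Big)^2dy\,dy'=2\pi\iint_{\Im z>\eta}|\Theta'|^2 .$$
Take $\Theta=\Phi_s\circ\zeta_s$. Since $\zeta_s$ is injective with values in a half disc, a change of variables gives
$$\iint g[y,y']^2\,dy\,dy'\le\pi\iint_{|\zeta|<1}|\Phi_s'|^2=\pi^2\big(\sqrt{\mathcal E}+o(1)\big)^2.\tag{5.8}$$

Lemma 1(a) shows that $|\bar q(y)-\bar q(y')|\le M|\zeta_s(y+i\eta)-\zeta_s(y'+i\eta)|$ on $\mathcal I$. Douglas's formula with $\Theta=\zeta_s$ and $\Theta=i\zeta_s$ therefore gives $\iint_{\mathcal I^2}\bar q[y,y']^2\le M$.

If $y$ or $y'$ is within $\delta$ of $x$, then $\bar q[y,y']$ is bounded, by Lemma 1(b) and the boundedness of $\bar q$. Otherwise $\ell(y)+\ell(y')$ is bounded. So the last term of (5.7) has bounded norm in $L^2(\mathcal I^2)$. Combining this with (5.6) and (5.8) proves the lemma. ∎

### 5.5. An information inequality

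Let $Y$ be a $p\times N$ standard Gaussian matrix independent of $X$, and put $V=YY^\top/N$.

**Lemma 9.** *Let $\varphi$ be a bounded measurable function of the spectrum of a matrix. Put $\varphi_s=\varphi(T_s^{1/2}VT_s^{1/2}W)$ and $\mu(s)=E\varphi_s$. Then*
$$|\mu'(s)|\le\big(\sqrt{\mathcal E/2}+M\big)\sqrt{\operatorname{Var}\varphi_s}.$$

*Proof.* We may subtract a constant so that $\mu(s)=0$ at the given $s$. The matrices $T_s^{1/2}VT_s^{1/2}W$ and $A_s^{1/2}VA_s^{1/2}$ have the same spectrum. Hence
$$\mu(s)=E\Psi(A_s),\qquad\Psi(S)=E_V\,\varphi(S^{1/2}VS^{1/2}).$$
The function $\Psi$ is the integral of $\varphi$ against a Wishart density with scale $S/N$. It is smooth and invariant under orthogonal conjugation. So $\nabla\Psi(A)$ is diagonal in the basis $u_i$. Differentiating the density gives
$$\Psi_i:=\lambda_iu_i^\top\nabla\Psi(A)u_i=E_V\Big[\varphi_s\cdot\frac N2(u_i^\top Vu_i-1)\Big].$$
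Given $A$, the variables $\frac N2(u_i^\top Vu_i-1)$ are independent and centered, with variance $N/2$. Bessel's inequality gives $\sum_i\Psi_i^2\le\frac N2E_V\varphi_s^2$. We may therefore differentiate under the expectation:
$$\mu'(s)=E\sum_i\Psi_i\,u_i^\top Du_i=E\operatorname{tr}\big(\chi(A)\nabla\Psi(A)\big)+E\sum_i\Psi_i\big(u_i^\top Du_i-\psi(\lambda_i)\big).$$
By Lemma 8, the first term has modulus at most $\|\Lambda\|_{L^2}\|\varphi_s\|_{L^2}$. By Lemma 7 and the Cauchy–Schwarz inequality, the second is $o(1)\|\varphi_s\|_{L^2}$. ∎

### 5.6. The lower bounds

Consider an estimator of $\theta(T)$ whose maximal mean squared error over $\mathcal U_n$ is $\mathcal R$. We may truncate it to $[0,Mp]$. We may also average it over left and right orthogonal transformations of the data matrix. Since $\mathcal U_n$ and $\theta$ are orthogonally invariant, Jensen's inequality shows that this does not increase $\mathcal R$. The estimator is then a bounded function $\varphi$ of the spectrum of $TW$.

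Clip the singular values of $Y/\sqrt N$ to $[1-2n^{-2\gamma},1+2n^{-2\gamma}]$, and let $\bar V$ be the corresponding modification of $V$. Then $P(\bar V\ne V)\le2e^{-n/2}$. By Lemma 6,
$$\bar T_s=T_s^{1/2}\bar VT_s^{1/2}\in\mathcal U_n .$$
Let $\vartheta(s)=E\theta(\bar T_s)=E\theta(\bar V^{1/2}T_s\bar V^{1/2})$. By Lemma 1(b) and (c), $\nabla\theta$ is bounded and Lipschitz in operator norm near $T_s$. Hence
$$\vartheta'(s)=\operatorname{tr}\Delta\nabla\theta(T_s)+O(n^{-2\gamma}\|\Delta\|_{\rm tr})=J_\nu+o(1).\tag{5.9}$$

The matrix $\bar V$ is a diagonal block of an even Lipschitz function of the symmetric matrix
$$\frac1{\sqrt N}\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$
So $Y\mapsto\bar V$ is $MN^{-1/2}$-Lipschitz in Frobenius norm. Since $\|\nabla\theta\|_F\le M\sqrt p$, the Gaussian Poincaré inequality gives $\operatorname{Var}\theta(\bar T_s)\le Mp/N\to0$. Conditioning on $Y$, we conclude that
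$$\|\varphi_s-\vartheta(s)\|_{L^2}\le\sqrt{\mathcal R}+o(1)$$
uniformly in $s$. This bounds both $|\mu(s)-\vartheta(s)|$ and $\sqrt{\operatorname{Var}\varphi_s}$.

Integrating (5.9) and the inequality of Lemma 9 over $[0,1]$ now gives
$$J_\nu-o(1)\le\vartheta(1)-\vartheta(0)\le\big(\sqrt{\mathcal R}+o(1)\big)\big(\sqrt{\mathcal E/2}+M+2\big).$$
If $\nu=0$, then $J_0\sim(2\pi)^{-1}\log k$ and $\mathcal E/2\sim\frac14\log k$. Therefore
$$\mathcal R\ge(1-o(1))\frac{\log k}{\pi^2}=(1-o(1))\frac{\log\log n}{\pi^2}.$$
If $\nu=1$, then $J_1\ge k/M$ and $\mathcal E\le1$, so $\mathcal R\ge k^2/M$, which is of order $(\log n)^2$. Dividing by $p^2$ gives the lower bounds in (2.2) and (2.3). ∎
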